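# ORDER SELECTION IN EXPONENTIAL FAMILY MIXTURES WITH THE COMPUTED MSCAD ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Khalili showed that their MSCAD method finds the order of a finite mixture if the global maximizer of its penalized likelihood lies within $n^{-1/4}$ of the truth. We prove consistency for an estimator that is actually computed. The setting is a regular one-parameter exponential family with enough support points, a compact parameter interval, and a fixed upper bound on the order. The penalized EM algorithm, with a boundary safeguard and a final fusion step, selects the true order with probability tending to one from any nondegenerate starting value. Under the original tuning, $O(n^{1/4})$ iterations suffice. An unknown common normal variance is handled by repeating the run over a grid. For Poisson, binomial and known-variance normal mixtures, we also show that $n^{1/4}$ is the exact threshold that the tuning parameter must exceed for the penalty to exclude over-fitted local maxima in shrinking neighborhoods of the truth.

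KEY WORDS: EM algorithm, Finite mixture model, Local maximum, Order selection, SCAD.

## 1. INTRODUCTION

The theory of likelihood-based order selection is mostly about maximizers, while the order reported in an application comes from an iterative algorithm. A mixture likelihood is not concave, and a non-smooth penalty adds further local maxima. A theorem about the maximizer therefore need not apply to the reported order.

Chen and Khalili (2008) proposed MSCAD, which penalizes both small mixing proportions and the gaps between adjacent atoms. Their Theorem 2, with tuning parameter $\gamma_n=n^{1/4}\log n$, says that the maximizer has the true order with probability tending to one if it falls in an $n^{-1/4}$-neighborhood of the truth. Manole and Khalili (2021) extended the method to multidimensional parameters and proved consistency for suitably convergent maximizers. The dendrogram method of Do et al. (2024) starts from an exact over-fitted maximum likelihood estimator. The information criteria of Keribin (2000) and Gassiat and van Handel (2013) also require global maxima. Moment and spectral methods avoid likelihood maximization; see Dacunha-Castelle and Gassiat (1997) and Gassiat and Naulet (2026). The latter authors point out how little is known about penalized likelihood as computed when too many components are fitted.

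A separate literature studies EM without a penalty. Jin et al. (2016) found bad local maxima when the weights are fixed, and Dwivedi et al. (2020) showed that over-fitting slows the algorithm. Zhou et al. (2025) proved global convergence of an over-parameterized gradient EM for well-separated normal mixtures. The recent preprint arXiv:2612.34252 (2026, Theorem 3.6) proves global convergence of population EM with free weights for univariate normal mixtures. These results control the distance to the true mixture. They do not give the number of fitted atoms, which is discontinuous in that distance.

This paper proves the conclusion of Chen and Khalili's Theorem 2 for the output of their algorithm, supplemented by a boundary safeguard and a rule for deciding which gaps are zero. We treat one-parameter exponential families and, through a grid search, normal mixtures with an unknown common variance. The parameter space is compact and the upper bound on the order is fixed. No localization hypothesis, consistent starting value or minimum separation of the true atoms is needed, and we bound the number of iterations. For families with an everywhere finite moment generating function, we also describe the limits of the iteration without the final rule. For these families we give necessary and sufficient conditions for the original theorem to hold at all local maxima.

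Section 2 defines the estimator and Section 3 states the results. Sections 4 and 5 discuss tuning and examples, and Section 6 concludes. The conditions and proofs are in the Appendix.

## 2. MIXTURE MODEL AND THE COMPUTED ESTIMATOR

Let $f(y;\theta,\sigma)$ be an exponential family density with mean $\theta\in\Theta=[\theta_-,\theta_+]$. The structure parameter $\sigma$ is either known, or is a normal standard deviation in a compact interval $\Omega$. Let $\Psi$ consist of weights $\pi_1,\ldots,\pi_K$ and locations $\theta_1\le\cdots\le\theta_K$, and put
$$G=\sum_{j=1}^K\pi_j\delta_{\theta_j},\qquad f(y;G,\sigma)=\int f(y;\theta,\sigma)\,dG(\theta),\qquad \eta_j=\theta_{j+1}-\theta_j .$$
Components with equal locations are *tied*, and count as one atom of $G$. The observations $y_1,\ldots,y_n$ are a random sample from $f(y;G_0,\sigma_0)$, where $G_0$ has atoms $\theta_{01}<\cdots<\theta_{0K_0}$ with masses $\pi_{0k}>0$.

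With $l_n$ the log-likelihood, the MSCAD criterion is
$$\tilde l_n(\Psi,\sigma)=l_n(G,\sigma)+C_K\sum_{j=1}^K\log\pi_j-\sum_{j=1}^{K-1}p_n(\eta_j),\tag{1}$$
where $C_K>0$ is fixed. The function $p_n$ is the SCAD penalty of Fan and Li (2001). For a fixed $a>2$,
$$p_n(0)=0,\qquad p_n'(\eta)=n\min\Big\{\lambda_n,\frac{(a\lambda_n-\eta)_+}{a-1}\Big\},\qquad \lambda_n=\frac{\gamma_n}{\sqrt n}.$$

**Iteration.** Hold $\sigma$ fixed. Given $\Psi$, let $w_j(y)=\pi_jf(y;\theta_j,\sigma)/f(y;G,\sigma)$. The next value $\Psi^+$ maximizes
$$Q(\Psi';\Psi)=\sum_{i,j}w_j(y_i)\log\{\pi_j'f(y_i;\theta_j',\sigma)\}+C_K\sum_j\log\pi_j'-\sum_{j:\eta_j>0}\frac{p_n'(\eta_j)}{2\eta_j}(\eta_j')^2\tag{2}$$
over ordered $\Psi'$ that keep the existing ties and satisfy
$$(\theta_j+\theta_-)/2\le\theta_j'\le(\theta_j+\theta_+)/2.\tag{3}$$
The function (2) is the one used by Chen and Khalili. The safeguard (3) keeps the atoms in $\Theta$ without collapsing them at its ends. Jensen's inequality and the concavity of $x\mapsto p_n(\sqrt x)$ give, as in Hunter and Li (2005),
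$$\tilde l_n(\Psi^+,\sigma)-\tilde l_n(\Psi,\sigma)\ge Q(\Psi^+;\Psi)-Q(\Psi;\Psi)\ge0.\tag{4}$$
The run stops at the first $\Psi$ for which the left side of (4) is at most a tolerance $\tau_n$.

**Fusion.** Among adjacent atoms $t<t'$ with masses $\alpha,\alpha'$, take the leftmost pair of least cost
$$\alpha\alpha'(t'-t)^2/(\alpha+\alpha').\tag{5}$$
Move the components at $t$ and $t'$ to their weighted mean, leaving the weights unchanged. Repeat until one atom remains. Together with the stopped value, this gives at most $K$ *candidates*. The merging rule is that of Ward (1963), applied to mixing distributions by Do et al. (2024).

The *computed estimator* is the candidate with the largest value of (1), and $\hat K_n$ is its number of atoms. When $\sigma$ is unknown, we make one run for each $\sigma$ in a finite grid $\Omega_n\subset\Omega$ and compare all the resulting candidates. When it is known, $\Omega_n=\{\sigma_0\}$.

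## 3. ASYMPTOTIC PROPERTIES

Conditions $B_1$–$B_4$ are listed in the Appendix. They allow any tuning with $\sqrt{\log n}\ll\gamma_n\ll\sqrt n$. They also allow any starting value with at least $K_0$ atoms whose weights and nonzero gaps are bounded away from zero.

Write $\|g\|_{C^m}$ for the largest supremum norm among $g,g',\ldots,g^{(m)}$, and define
$$\Delta(G)=\sup\Big\{\Big|\int g\,d(G-G_0)\Big|:\ \|g\|_{C^2(\Theta)}\le1\Big\}.$$
Let $\sigma_n$ be the grid point nearest to $\sigma_0$, and put $\rho_n=(\log n/n)^{1/2}+|\sigma_n-\sigma_0|$. The first result shows that the iteration finds the neighborhood of $G_0$ by itself.

**Theorem 1** *Assume $B_1$–$B_4$. There is a constant $C$ such that, with probability tending to one, the run with $\sigma=\sigma_n$ stops after at most $C\gamma_n^2/\tau_n$ iterations, at a mixing distribution satisfying*
$$\Delta(G)\le C\{\rho_n+(\tau_n/n)^{1/3}\}.$$

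The stopped value may still have too many atoms. Our main result shows that criterion (1) removes exactly the surplus. By the *oracle estimator* we mean the maximum likelihood estimator with $K_0$ known.

**Theorem 2** *(Consistency of the computed order). Assume $B_1$–$B_4$. There is a constant $C$ such that the following hold with probability tending to one.*

*(a) $\hat K_n=K_0$.*

*(b) Every global maximizer of (1) has $K_0$ atoms.*

*(c) Resume the iteration from the computed estimator, maximizing (2) also over $\sigma$ if it is unknown. All later iterates have $K_0$ atoms. After $C\log n$ steps, their atoms, masses and $\sigma$ are within $C/n$ of those of the oracle estimator and of every global maximizer of (1).*

We next ask what the SCAD penalty achieves without the fusion step.

**Theorem 3** *Assume $B_1$(i), $B_2$ and $B_3$, and that the component moment generating functions are finite everywhere. Let $\gamma_n/n^{1/4}\to\infty$ and $\gamma_n/\sqrt n\to0$, and let the iteration run without stopping. For each $\epsilon>0$ there is an $M$ such that the following holds with probability at least $1-\epsilon$ for all large $n$. Every limit point has exactly one atom within $1/M$ of each $\theta_{0k}$, and the location and mass of this atom are within $M/\sqrt n$ of $\theta_{0k}$ and $\pi_{0k}$.*

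Thus the penalty merges every cluster. Any remaining atoms lie away from the true ones and have total mass $O_p(n^{-1/2})$.

Call $\Psi$ *stationary* if the one-sided derivative of $\tilde l_n$ is nonpositive in every feasible direction that keeps the ties. Local maximizers are stationary. Let $N(R)$ be the set of $\Psi$ such that $\Delta(G)\le R$ and every atom is within $R$ of a true atom.

**Theorem 4** *Assume $B_1$(i) and $B_2$ with $K>K_0$. Suppose that the component moment generating functions are finite everywhere and that the family has at least $2K_0+3$ support points. Let $0<\gamma_n=o(\sqrt n)$ and $n^{1/4}R_n\to\infty$. Then*
$$\Pr\{\text{every local maximizer of }\tilde l_n\text{ lying in }N(R_n)\text{ has }K_0\text{ atoms}\}\to1$$
*if and only if $\gamma_n/n^{1/4}\to\infty$ and $R_n\to0$. The same equivalence holds for stationary points.*

For these families, the radius $n^{-1/4}$ in Chen and Khalili's theorem can therefore be enlarged to any vanishing radius, and the maximizer can be replaced by any stationary point. The statement fails for every fixed radius, and it fails if $\gamma_n=O(n^{1/4})$.

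## 4. NUMERICAL CONSIDERATIONS

Equal weights on $K$ equally spaced points of $\Theta$ always form a valid starting value. So do equal weights on the sample quantiles used by Chen and Khalili, provided the corresponding population quantiles are unique, distinct and interior to $\Theta$.

With $\gamma_n=n^{1/4}\log n$, any fixed positive tolerance satisfies $B_4$. The choice $\tau_n=n^{1/4}\log^2n$ gives $O(n^{1/4})$ iterations in Theorem 1. With $\gamma_n=\sqrt n/\log n$ and $\tau_n=n/\log^4n$, the bound is $O(\log^2n)$. Runs at the other grid points stop after $O_p(n/\tau_n)$ iterations, since $\tilde l_n$ can rise by only $O_p(n)$.

The proof of Theorem 2 is deterministic on an event that does not involve $\gamma_n$. Hence $\gamma_n$ may be chosen from the data, for instance by cross validation, between two deterministic sequences that both satisfy $B_4$.

## 5. EXAMPLES

**Example 1.** (Continuous Data) All four theorems apply to normal location mixtures with known variance. Theorems 1 and 2 also apply when the common variance is unknown. They cover gamma mixtures with known shape as well, and hence centered normal scale mixtures after the observations are squared.

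**Example 2.** (Count Data) All four theorems apply to Poisson mixtures. For binomial mixtures, Theorems 1–3 need at least $2K_0$ trials and Theorem 4 needs $2K_0+2$, however large $K$ is. In the Poisson, binomial and normal location cases, maximizing (2) for fixed $\sigma$ is a concave problem with linear constraints.

## 6. CONCLUSIONS

For the exponential family mixtures considered here, the consistency of MSCAD does not depend on being able to certify a global maximum. The penalized EM iteration and a comparison of its fused versions give the true order, and further iterations reproduce the oracle estimator up to $O_p(1/n)$.

The results have limits. Our kernels include all those named by Chen and Khalili, but not every kernel allowed by their regularity conditions. The constants depend on $G_0$, $K$, $\Theta$ and the set of starting values, and may be large. We do not prove global convergence when $\sigma$ is updated from the first step. Nor do we determine whether the iteration without fusion, from a given start, retains the light atoms that Theorem 3 permits.

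## APPENDIX: Regularity Conditions and Proofs

### Regularity Conditions

$B_1$. One of the following holds.

(i) The parameter $\sigma$ is known, and $f(y;\theta)=\exp\{\xi y-A(\xi)\}$ with respect to a measure $\nu$, where $\theta=A'(\xi)$. The set $\Xi=\{\xi:\int e^{\xi y}d\nu<\infty\}$ is open, and $\Theta$ is a compact interval in $A'(\Xi)$.

(ii) The components are $N(\theta,\sigma^2)$, the sets $\Theta$ and $\Omega\subset(0,\infty)$ are compact intervals, and $\sigma_0$ is interior to $\Omega$.

$B_2$. The bound $K\ge K_0$ and the distribution $G_0$ are fixed. The atoms of $G_0$ are interior to $\Theta$. The family has at least $2K_0+1$ support points.

$B_3$. For a fixed $\kappa>0$, with probability tending to one, the starting value has at least $K_0$ atoms, all $\pi_j\ge\kappa$, and all $\eta_j\in\{0\}\cup[\kappa,\infty)$. It may depend on the data.

$B_4$. We have $\gamma_n^2/\log n\to\infty$, $\lambda_n\to0$ and $0<\tau_n=o(n\lambda_n^3)$. In case (ii), the grid $\Omega_n$ is deterministic and $\sup_{\sigma\in\Omega}\operatorname{dist}(\sigma,\Omega_n)=o(\lambda_n)$.

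### Notation

Write $\lambda=\lambda_n$, $\rho=\rho_n$, $L_n=l_n/n$, $F_n=\tilde l_n/n$ and $p=p_n/n$. Then $p(\eta)=\lambda\eta$ for $\eta\le\lambda$, and $p(\eta)=\bar p:=(a+1)\lambda^2/2$ for $\eta\ge a\lambda$. Under $B_4$, $\rho=o(\lambda)$.

Let $f_0$ be the true density, $P$ its expectation and $P_n$ the sample average. We abbreviate the component and mixture densities to $f_\theta$ and $f_G$, and put
$$D_G(\theta)=P(f_\theta/f_G),\qquad D_{n,G}(\theta)=P_n(f_\theta/f_G).$$
Let $V(\theta)$ be the component variance, so that $\partial_\theta f_\theta=(y-\theta)f_\theta/V(\theta)$. Let $d(\theta)=\min_k|\theta-\theta_{0k}|$. Positive constants $c,C$ may change from line to line.

For fixed $\sigma$, case (ii) is an instance of case (i), up to a factor free of $\theta$. Uniformly in the parameters, for $i\le4$,
$$|\partial_\theta^if_\theta|\le C(1+|y|)^if_\theta,\qquad f_\theta\le Ce^{C|\theta-\theta'||y|}f_{\theta'},\qquad f_\theta\le C(f_{\theta_-}+f_{\theta_+}).\tag{A.1}$$
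Fix $b>0$ such that $e^{4b|y|}(f_{\theta_-}+f_{\theta_+})$ is integrable. Fix $r_0>0$ so small that the intervals $[\theta_{0k}-3r_0,\theta_{0k}+3r_0]$ are disjoint and interior to $\Theta$, and
$$|\partial_\theta^if_\theta|\le Ce^{b|y|}f_{\theta'}\qquad(i\le3,\ |\theta-\theta'|\le2r_0).\tag{A.2}$$
Put $U_k=[\theta_{0k}-r_0,\theta_{0k}+r_0]$ and $U=\bigcup_kU_k$.

In Lemmas 2 and 3, $\sigma=\sigma_0$. Zeros are counted with multiplicity, which is the same in $\theta$ as in $\xi$. The first lemma is the classical rule of signs (Karlin, 1968).

**Lemma 1** *Let $\mu$ be a signed measure and $q$ a monic polynomial of degree $s$ with real roots. Suppose that $\iota q\,d\mu$ is a nonzero positive measure for some $\iota=\pm1$. If $\Lambda(x)=\int e^{xy}d\mu(y)$ converges absolutely on an open interval, it has at most $s$ zeros there. If it has exactly $s$, then $\iota\Lambda>0$ to the right of them.*

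**Proof.** The case $s=0$ is clear. Otherwise let $z$ be a root of $q$. The function $\Lambda_1=e^{zx}(e^{-zx}\Lambda)'$ is the transform of $(y-z)d\mu$, so by induction it has at most $s-1$ zeros. Rolle's theorem gives the bound. If $\Lambda$ has $s$ zeros, Rolle's theorem supplies all $s-1$ zeros of $\Lambda_1$, none beyond the last zero of $\Lambda$. Hence $\iota e^{-zx}\Lambda$ increases from that zero on. ♠

Bounds like the next ones appear in Do et al. (2024).

**Lemma 2** *(a) Let $S\subset\Theta$ have $k$ points, and let the family have at least $2k+1$ support points. There is a bounded $\psi$ such that $g_S(\theta)=\int\psi f_\theta\,d\nu$ lies between $c\operatorname{dist}(\theta,S)^2$ and $C\operatorname{dist}(\theta,S)^2$ on $\Theta$.*

*(b) For every $G$,*
$$\int d(\theta)^2dG\le C\Delta(G),\qquad \Delta(G)\le C\|f_G-f_0\|_1,\qquad |f_G-f_0|\le C\Delta(G)(1+|y|)^2(f_{\theta_-}+f_{\theta_+}).$$
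*Moreover, for $0<r\le r_0$ and $I=[\theta_{0k}-r,\theta_{0k}+r]$,*
$$|G(I)-\pi_{0k}|+\Big|\int_I(\theta-\theta_{0k})\,dG\Big|\le C\Delta(G)/r^2.\tag{A.3}$$

**Proof.** (a) Take disjoint compact intervals $J_0<\cdots<J_{2k}$ of positive $\nu$-measure, and consider $\psi=\sum_i c_i1_{J_i}\ne0$. By Lemma 1, $\int\psi f_\theta\,d\nu$ has at most $2k$ zeros, and at most $2k-1$ if $c_0=0$. Requiring a double zero at each point of $S$ imposes $2k$ linear conditions, so there is a nonzero solution. Its zeros are exactly double, and it has no others. A change of sign, if needed, gives $g_S$.

(b) The first inequality follows from the test function $\prod_k(\theta-\theta_{0k})^2$, and the third from (A.1). For (A.3), use smooth test functions that equal $1$ or $\theta-\theta_{0k}$ on $U_k$ and vanish on $U\setminus U_k$, together with $G\{d>r\}\le C\Delta(G)/r^2$.

For the second inequality, let $g_0$ be $g_S$ for the true support. By the zero count in (a), the transforms with $c_0=0$ interpolate arbitrary values and first derivatives at the true atoms. If $\|g\|_{C^2}\le1$, its interpolant $\tilde g$ has bounded coefficients, and $|g-\tilde g|\le Cd^2\le Cg_0$. Thus
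$$\Big|\int g\,d(G-G_0)\Big|\le\Big|\int\tilde g\,d(G-G_0)\Big|+C\int g_0\,d(G-G_0)\le C\|f_G-f_0\|_1.\quad ♠$$

The unpenalized population version of the iteration is
$$\pi_j^+=\pi_jD_G(\theta_j),\qquad\theta_j^+=M_G(\theta_j).$$
Here $M_G(\theta)$ is the point of $[(\theta+\theta_-)/2,(\theta+\theta_+)/2]$ nearest to
$$T_G(\theta)=P(Yf_\theta/f_G)/D_G(\theta)=\theta+V(\theta)D_G'(\theta)/D_G(\theta).$$
Put $\mathrm{KL}(G)=P\log(f_0/f_G)$. The next lemma is the counterpart, for our kernels and the safeguard (3), of the normal result in arXiv:2612.34252. We prove it in the form needed here and claim no priority for it. Counting the sign changes of $f_0-f_G$ is an idea found in Lindsay and Roeder (1997).

**Lemma 3** *Start the population iteration with positive weights and at least $K_0$ atoms. Then the number of atoms is preserved, $\mathrm{KL}$ decreases strictly unless $G=G_0$, and $\mathrm{KL}\to0$.*

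**Proof.** The ratio $f_0/f_G$ has exact exponential order as $y\to\pm\infty$, and $\Xi$ is open. So the set where $D_G$ is finite is an open interval, and it contains the atoms of $G$. On this interval $T_G$ is the mean of an exponentially tilted nondegenerate law. Hence $T_G$ and $M_G$ are strictly increasing, and the number of atoms is preserved.

By Fatou's lemma, $D_G(\theta)$ is lower semicontinuous in $(G,\theta)$. By (A.2), $D_G(\theta)$ and its first two derivatives are jointly continuous near $(H,t)$ whenever $t$ is an atom of $H$.

*Fixed points.* Suppose $G\ne G_0$ satisfies $D_G(t)=1$ and $M_G(t)=t$ at each atom $t$. Let it have $k$ interior atoms and $k'$ atoms at the ends of $\Theta$. Then $D_G-1$ has at least $2k+k'$ zeros.

Let $s$ be the number of sign changes in the ordered nonzero masses of $G_0-G$, and let $\iota$ be the last sign. Negative masses occur only at atoms of $G$, and positive ones only at true atoms. So $s\le2k+k'$ and $s\le2K_0$.

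By Lemma 1, the exponential sum $f_0-f_G$ has at most $s$ real zeros, and its sign at $+\infty$ is $\iota$. Let $q$ be the monic polynomial with these zeros, and let $d\mu=(f_0/f_G-1)d\nu$. Then $\iota q\,d\mu$ is positive, and it is nonzero by $B_2$. The transform of $\mu$ is $e^{A}(D_G-1)$. Lemma 1 now forces $\deg q=s=2k+k'$. It also shows that $D_G-1$ has exactly double zeros at the interior atoms, simple zeros at the others, and no further zeros.

If $\theta_+$ were an atom, then $\iota=-1$ and hence $D_G'(\theta_+)<0$. This contradicts $M_G(\theta_+)=\theta_+$. Reflection excludes $\theta_-$. So $k'=0$ and $s=2k$, which means that each atom of $G$ carries a negative mass between two positive ones. We conclude that
$$k<K_0,\qquad D_G>1\ \text{off the atoms},\qquad M_G'=1+VD_G''>1\ \text{at the atoms}.\tag{A.4}$$

*Convergence.* The EM ascent inequality, Pinsker's inequality for the weights, and the identity $\partial_uP(w_j\log f_u)=\pi_j^+\{T_G(\theta_j)-u\}/V(u)$ give
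$$\mathrm{KL}(G)-\mathrm{KL}(G^+)\ge c\sum_j\{(\pi_j^+-\pi_j)^2+\pi_j^+(\theta_j^+-\theta_j)^2\}.$$
With (A.4), this proves strict decrease. It also shows that the Wasserstein distance between successive iterates $G^m$ tends to zero. By the continuity noted above, the compact set $\mathcal S$ of their limit points consists of fixed points.

Suppose $G_0\notin\mathcal S$. The set $Z=\{(H,t)\in\mathcal S\times\Theta:D_H(t)\le1\}$ is compact. By (A.4), it is the set of pairs in which $t$ is an atom of $H$. So the support of $H\in\mathcal S$ is upper semicontinuous. Supports are always lower semicontinuous under weak convergence, so it is continuous in Hausdorff distance.

Choose $H^m\in\mathcal S$ nearest to $G^m$, with support $S_m$. The Hausdorff distance between $S_m$ and $S_{m+1}$ tends to zero. By compactness of $Z$, there are $c,\delta_1>0$ such that, for large $m$, the map $M_{G^m}$ has slope at least $1+c$ within $2\delta_1$ of $S_m$. It moves the points of $S_m$ by $o(1)$.

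Fix $\delta\le\delta_1$, and call a point far at time $m$ if its distance from $S_m$ is at least $\delta$. By monotonicity of $M_{G^m}$, the image of a far component is at distance at least $(1+c)\delta-o(1)$ from $S_m$. So a component that is far at a large time stays far. By lower semicontinuity and (A.4), there is $c_\delta>0$ such that $D_{G^m}\ge1+c_\delta$ at far points for large $m$. The weight of that component would then grow without bound.

Hence all components are within $o(1)$ of $S_m$. As $S_m$ has fewer than $K_0$ points, the smallest positive gap tends to zero. But for large $m$, each gap $\eta$ is mapped to one of at least $(1+c)\min(\eta,\delta_1)$, a contradiction. Thus $G_0\in\mathcal S$. Since $\mathrm{KL}$ is continuous and decreases along the iteration, it tends to zero. ♠

From now on $\sigma=\sigma_n$ unless it is displayed. Put $L_n^0=P_n\log f_0$ and $\mathcal E(G)=L_n(G_0)-L_n(G)$.

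**Lemma 4** *There are $C,\delta_0>0$ such that, with probability tending to one, for all $\sigma$ and all $G$ with at most $K$ atoms,*
$$L_n(G,\sigma)\le L_n^0-\tfrac18\|f_{G,\sigma}-f_0\|_1^2+C\log n/n,\tag{A.5}$$
$$|L_n(G_0)-L_n^0|\le C\rho^2,\qquad P_ne^{b|Y|}\le C,\tag{A.6}$$
$$\Delta(G)^2\le C\{\mathcal E(G)+C\rho^2\},\tag{A.7}$$
$$\|D_{n,G}-1\|_{C^3(U)}\le C\{\Delta(G)+\rho\}\quad\text{if }\Delta(G)\le\delta_0.\tag{A.8}$$

**Proof.** For (A.5) we use bracketing, as in Wong and Shen (1995). The densities are Lipschitz in $(\Psi,\sigma)$ with an integrable coefficient. So there are $N\le n^C$ functions $u$ such that each density $f$ satisfies $f\le u$ and $\int(u-f)\le1/n$ for one of them. Apply Markov's inequality to $\prod_i\{u(y_i)/f_0(y_i)\}^{1/2}$. With probability at least $1-1/n$, every $u$ satisfies
$$P_n\log(u/f_0)\le2\log\int\sqrt{uf_0}+2\log(nN)/n.$$
Also
$$2\log\int\sqrt{uf_0}\le\frac1n-\|\sqrt u-\sqrt{f_0}\|_2^2\le\frac2n-\frac18\|f-f_0\|_1^2 .$$
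This proves (A.5). A Taylor expansion in $\sigma$ and the law of large numbers give (A.6). Next,
$$\int e^{b|y|}|f_{G,\sigma_n}-f_{G,\sigma_0}|\le C|\sigma_n-\sigma_0|,\tag{A.9}$$
so (A.7) follows from (A.5), (A.6) and Lemma 2.

For small $\delta_0$, (A.3) gives $G(U_k)\ge\pi_{0k}/2$. By (A.2), the functions $\partial_\theta^if_\theta/f_G$, with $\theta\in U$ and $i\le3$, are then bounded by $Ce^{b|y|}$. By (A.1), they are Lipschitz in $(\theta,\Psi,\sigma)$ with coefficient $Ce^{C|y|}$. A weighted geometric mean of the two bounds shows that they are Hölder continuous with the square integrable coefficient $Ce^{2b|y|}$.

Their bracketing numbers are therefore polynomial, and the supremum of $|P_n-P|$ over them is $O_p(n^{-1/2})$ (van der Vaart, 1998, Theorem 19.5). Finally,
$$\partial_\theta^i(D_G-1)=\int(\partial_\theta^if_\theta/f_G)(f_0-f_G),$$
which is at most $C\{\Delta(G)+\rho\}$ in absolute value by Lemma 2 and (A.9). ♠

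The next lemma is the main estimate. Zhou et al. (2025) used test functions to obtain a comparable rate for unpenalized gradient EM. Here the direction of ascent must also keep the ties and must not increase the SCAD term.

**Lemma 5** *If $\delta_0$ is small enough, the following holds on the event of Lemma 4 for large $n$. Whenever $\Delta(G)\le\delta_0$ and $\rho^2\le\mathcal E(G)\le1$,*
$$F_n(\Psi^+)-F_n(\Psi)\ge c\,\mathcal E(G)^{3/2}.$$

**Proof.** Write $\Delta=\Delta(G)$, $\mathcal E=\mathcal E(G)$, $g=D_{n,G}$ and $e=\|g-1\|_{C^3(U)}$. By (A.7) and (A.8), $\Delta+e\le C\sqrt{\mathcal E}$.

*The direction.* Fix a small $r_1\le r_0/2$. There is an $r\in[r_1,2r_1]$ such that no $d(\theta_j)$ lies in $(r,\,r+r_1/(K+1)]$. Let $I_k=\{j:|\theta_j-\theta_{0k}|\le r\}$, and let $I_0$ contain the other indices. For $k\ge1$ and $j\in I_k$ put $x_j=\theta_j-\theta_{0k}$, and
$$\alpha_k=\sum_{I_k}\pi_j,\qquad\mu_k=\alpha_k^{-1}\sum_{I_k}\pi_jx_j,\qquad v_k=\sum_{I_k}\pi_jx_j^2 .$$
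If $\delta_0/r_1^2$ is small, Lemma 2 gives $v_k\le C\Delta$ and
$$|\alpha_k-\pi_{0k}|+|\mu_k|+\sum_{I_0}\pi_j\le C\Delta/r_1^2.$$
Define $\dot\Psi$ by
$$(\dot\pi_j,\dot\theta_j)=\begin{cases}\big(\pi_j(\pi_{0k}/\alpha_k-1),\ -(x_j+\mu_k)/2\big),&j\in I_k,\ k\ge1,\\(-\pi_j,\ 0),&j\in I_0.\end{cases}$$
Then $\sum_j\dot\pi_j=0$.

Along $\Psi+t\dot\Psi$, gaps within an $I_k$, $k\ge1$, are multiplied by $1-t/2$, and gaps within $I_0$ are unchanged. Every other gap of $\Psi$ exceeds $r_1/(K+1)>a\lambda$, so its coefficient in (2) is zero. Thus for $0\le t\le t_0:=1/(4K+4)$ the path keeps the order, the ties and (3), and the quadratic penalty in (2) does not increase. Let $\varphi(t)$ be the sum of the other two terms of $Q/n$ along the path.

*The slope.* The likelihood part of $\varphi'(0)$ is $\sum_j\{\dot\pi_jg(\theta_j)+\pi_j\dot\theta_jg'(\theta_j)\}$. Subtract $\int g\,d(G_0-G)$ from it. The terms from $I_0$ cancel. With $\Gamma_k=\sum_{I_k}\pi_j\{g(\theta_j)-g(\theta_{0k})\}$, the terms from $I_k$ leave
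$$\frac{\pi_{0k}}{\alpha_k}\Gamma_k-\frac12\sum_{I_k}\pi_j(x_j+\mu_k)g'(\theta_j).$$
Taylor expansion at $\theta_{0k}$ gives
$$\Gamma_k=\alpha_k\mu_kg'(\theta_{0k})+\tfrac12v_kg''(\theta_{0k})+O(er_1v_k),$$
$$\tfrac12\sum_{I_k}\pi_j(x_j+\mu_k)g'(\theta_j)=\alpha_k\mu_kg'(\theta_{0k})+\tfrac12(v_k+\alpha_k\mu_k^2)g''(\theta_{0k})+O(er_1v_k).$$
Therefore
$$\Big|\sum_j\{\dot\pi_jg(\theta_j)+\pi_j\dot\theta_jg'(\theta_j)\}-\int g\,d(G_0-G)\Big|\le C(r_1+\delta_0r_1^{-4})\,e\Delta.\tag{A.10}$$
Choose $r_1$ and then $\delta_0$ so that the right side is at most $\mathcal E/4$. Since $x-1\ge\log x$,
$$\int g\,d(G_0-G)=P_n(f_{G_0}/f_G-1)\ge\mathcal E.$$
The logarithmic penalty contributes at least $-KC_K/n\ge-\mathcal E/4$. Hence $\varphi'(0)\ge\mathcal E/2$.

*The curvature.* For $j\notin I_0$, the function $u\mapsto P_n(w_j\log f_u)$ has derivative
$$\pi_j\{(\theta_j-u)g(\theta_j)+V(\theta_j)g'(\theta_j)\}/V(u),$$
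so its second derivative is $O(\pi_j)$. Also
$$\sum_{I_0}P_nw_j=1-\sum_{j\notin I_0}\pi_jg(\theta_j)\le\sum_{I_0}\pi_j+e.$$
On $[0,t_0]$ it follows that
$$|\varphi''|\le C\sum_j\Big\{\Big(P_nw_j+\frac{C_K}n\Big)\frac{\dot\pi_j^2}{\pi_j^2}+\pi_j\dot\theta_j^2\Big\}\le C(\Delta+e+1/n)\le C\sqrt{\mathcal E}.$$
Take $t$ to be a small fixed multiple of $\sqrt{\mathcal E}$. Then $\varphi(t)-\varphi(0)\ge c\mathcal E^{3/2}$, and (4) completes the proof. ♠

**Proof of Theorem 1.** *Entering the neighborhood.* Fix a small $\delta>0$. The starting values in $B_3$ form a compact set, and the population step is continuous where the weights are positive. By Lemma 3 and Dini's theorem, there is an $m_1$ such that $\mathrm{KL}(G^{m_1})<\delta$ for all these starting values. By compactness, the weights and positive gaps of the first $m_1+1$ population iterates are bounded below. So is the decrease of $\mathrm{KL}$ at those of these steps where $\mathrm{KL}\ge\delta$.

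The uniform law of large numbers applies to $w_j$, $Yw_j$ and $\log(f_{G,\sigma}/f_0)$. Add its conclusion, with a deterministic $o(1)$ bound, to the event of Lemma 4. When all positive gaps exceed $a\lambda$, the quadratic penalty in (2) vanishes. The sample step is then the population step with $P_n$ in place of $P$, apart from an $O(1/n)$ change in the weights.

By induction, for $m\le m_1+1$ the sample iterate $\Psi^{(m)}$ has the same ties as the population iterate and is within $o(1)$ of it, uniformly in the start. Hence
$$F_n(\Psi^{(m)})=L_n^0-\mathrm{KL}(G^m)+o(1).$$
As $\tau_n/n\to0$, the run does not stop before the first $m_0\le m_1$ with $\mathrm{KL}(G^{m_0})<\delta$.

Let $u_m=L_n(G_0)-F_n(\Psi^{(m)})$, which is nonincreasing, and let $\mathcal E_m$ be the value of $\mathcal E$ at $\Psi^{(m)}$. All weights are at least $\min\{\kappa,C_K/(n+KC_K)\}$, so the logarithmic term of $F_n$ is $O(\log n/n)=o(\lambda^2)$. Thus, for a constant $C_1$,
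$$-C\rho^2\le\mathcal E_m\le u_m\le\mathcal E_m+C_1\lambda^2 .$$
For all $m\ge m_0$ we have $\mathcal E_m\le2\delta\le1$. By (A.7), $\Delta\le\delta_0$ at these iterates if $\delta$ is small.

*Accuracy and number of steps.* At the stopping time, Lemma 5 gives $\mathcal E_m\le\rho^2+C(\tau_n/n)^{2/3}$. The bound on $\Delta$ follows from (A.7).

While $m\ge m_0$ and $u_m\ge2C_1\lambda^2$, we have $\mathcal E_m\ge u_m/2\ge\rho^2$, and so $u_{m+1}\le u_m-cu_m^{3/2}$. Within this phase $u_m^{-1/2}$ rises by at least $c/2$ per step, so the phase lasts at most $C/\lambda$ steps. Afterwards $u_m$ can fall by at most $C\lambda^2$, and each step before stopping lowers it by more than $\tau_n/n$. Since $1/\lambda\le n\lambda^2/\tau_n=\gamma_n^2/\tau_n$ for large $n$, the count follows. ♠

**Proof of Theorem 2.** We work on the same event.

*A good candidate exists.* By Theorem 1, the run at $\sigma_n$ stops with $\Delta=o(\lambda)$. The following argument for stability under fusion is as in Do et al. (2024, Lemma 2). The cost (5) equals $\min_x\{\alpha(t-x)^2+\alpha'(t'-x)^2\}$. If there are more than $K_0$ atoms, two adjacent ones share a nearest true atom. So the least cost is at most $\int d(\theta)^2dG\le C\Delta$. By Taylor expansion, a fusion changes $\Delta$ by at most half its cost. Hence the candidate $G^*$ with $K_0$ atoms has $\Delta(G^*)=o(\lambda)$.

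By (A.3), $G^*$ is supported in $U$. Extend $D_{n,G^*}-1$ from $U$ to $\Theta$ with a comparable $C^2$ norm. Then (A.8) gives
$$\mathcal E(G^*)\le\int(D_{n,G^*}-1)\,d(G_0-G^*)\le C\Delta(G^*)\{\Delta(G^*)+\rho\}=o(\lambda^2).$$
Fusion leaves the logarithmic penalty unchanged, so this candidate satisfies
$$F_n(\Psi,\sigma)\ge L_n^0-(K_0-1)\bar p-o(\lambda^2).\tag{A.11}$$
The computed estimator and every global maximizer therefore satisfy (A.11) too.

*Parts (a) and (b).* Let $(\Psi,\sigma)$ satisfy (A.11). By (A.5),
$$\tfrac18\|f_{G,\sigma}-f_0\|_1^2+\sum_jp(\eta_j)\le(K_0-1)\bar p+o(\lambda^2).$$
So $(G,\sigma)\to(G_0,\sigma_0)$, uniformly over such points. In case (i) this follows from Lemma 2. In case (ii) it follows from compactness and the identifiability of finite normal mixtures (Teicher, 1963).

Thus $G$ has an atom near each true atom. Between consecutive such atoms there is a gap bounded away from zero, and these $K_0-1$ gaps contribute $(K_0-1)\bar p$. The other gaps contribute $o(\lambda^2)$. So their sum $\omega$ is $o(\lambda)$, and their contribution is exactly $\lambda\omega$. The atoms form $K_0$ separated clusters of width at most $\omega$, with masses tending to the $\pi_{0k}$.

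Suppose $\omega>0$. We claim that fusion acts within clusters as long as some cluster has two atoms. Consider an adjacent pair from different clusters, and let $\alpha$ be the smaller mass. Its cost is at least $c\alpha$. If the lighter atom has a neighbor in its own cluster, that pair costs at most $\alpha\omega^2<c\alpha$. Otherwise $\alpha$ is bounded below, while any pair within a cluster costs at most $\omega^2$. This proves the claim.

Fusion therefore reaches the value $\Psi'$ in which each cluster is replaced by its weighted mean. By Taylor expansion and (A.2),
$$f_{G,\sigma}\le f_{G',\sigma}(1+C\omega^2e^{b|y|}).$$
With (A.6), this gives $F_n(\Psi',\sigma)-F_n(\Psi,\sigma)\ge\lambda\omega-C\omega^2>0$. That is impossible for a global maximizer. It is also impossible for the computed estimator, because $\Psi'$ is then another candidate. Hence $\omega=0$ in both cases.

*Part (c).* Let $\beta$ collect $K_0-1$ masses, the $K_0$ atoms, and $\sigma$ if unknown. Near the true value $\beta_0$, the quadratic penalty vanishes and the inequality constraints are inactive. One step is then the ordinary $K_0$-component EM map $\mathcal T_n$, apart from an $O(1/n)$ change in the masses.

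The population map fixes $\beta_0$ and has Jacobian $I-I_c^{-1}I_o$ there, where $I_c\succeq I_o$ are the complete-data and observed-data Fisher information matrices (Dempster, Laird and Rubin, 1977). The matrix $I_o$ is positive definite. In case (i) this is because Lemma 2 gives $|\beta-\beta_0|\le C\|f_\beta-f_0\|_1$. In case (ii) it follows from the linear independence of the functions $y^i\exp(\theta_{0k}y/\sigma_0^2)$.

The Jacobian thus has norm below one in the inner product defined by $I_c$. By the uniform law of large numbers, $\mathcal T_n$ and its derivative converge uniformly near $\beta_0$. With probability tending to one, $\mathcal T_n$ is a contraction, with a fixed factor $q<1$, of a small fixed ball about $\beta_0$ into a smaller one.

The oracle estimator $\tilde\beta$ is consistent by (A.5), and it is a fixed point of $\mathcal T_n$. The resumed iterates therefore stay in the ball and satisfy
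$$\|\beta^{(m+1)}-\tilde\beta\|\le q\|\beta^{(m)}-\tilde\beta\|+C/n.$$
A global maximizer also lies in the ball. It is a fixed point of the iteration by (4), since (2) has a unique maximizer there. Both bounds in (c) follow. ♠

In the rest of the Appendix, $\sigma$ is known and $\Xi=\mathbb R$. Define
$$\zeta_n=\sup_G\|D_{n,G}-D_G\|_{C^3(\Theta)},$$
where $G$ has at most $2K$ atoms. By (A.1), the functions involved have envelope and Lipschitz coefficient $Ce^{C|y|}$, which is now square integrable. The bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives
$$E\zeta_n\le C/\sqrt n.\tag{A.12}$$
The same constant works when the data come from any other mixture on $\Theta$ and $D_G$ is defined under that mixture.

**Lemma 6** *Let $\lambda\to0$ and $n^{1/4}\lambda\to\infty$. If $\delta_0$ is small enough, then for each $M_0$ there is an $M$ with the following property. For large $n$, on the event $\zeta_n\le M_0/\sqrt n$, every stationary point with $\Delta(G)\le\delta_0$ has exactly one atom within $1/M$ of each $\theta_{0k}$. Its location and mass are within $M/\sqrt n$ of the true values.*

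**Proof.** Put $g=D_{n,G}$ and $e=\|g-1\|_{C^3(\Theta)}$. As in Lemma 4, $e\le C\Delta+\zeta_n$. By Lemma 2,
$$\int g\,d(G_0-G)\ge\int\frac{(f_0-f_G)^2}{f_G}\,d\nu-\zeta_n\Delta\ge c\Delta^2-\zeta_n\Delta.$$
Apply stationarity to the direction of Lemma 5. By (A.10),
$$0\ge c\Delta^2-\zeta_n\Delta-C(r_1+\delta_0r_1^{-4})e\Delta-KC_K/n.$$
For small $r_1$ and $\delta_0$, this gives $\Delta+e=O(n^{-1/2})$. Here and in the rest of this proof, constants may depend on $M_0$.

Consider a positive gap $\eta$, and shift all atoms on its right to the left. Stationarity gives $p'(\eta)\le e<\lambda$, so $\eta>\lambda$.

Since $\int d(\theta)^2dG=O(n^{-1/2})$, (A.3) shows that some atom $t$ is within $O(n^{-1/4})=o(\lambda)$ of $\theta_{0k}$. Any other atom in $U_k$, at distance $x$ from $t$, has $x>\lambda$ and mass
$$O(n^{-1/2}x^{-2})=o(1).\tag{A.13}$$
So the mass of $t$ is bounded below.

Call a maximal run of atoms with successive gaps below $a\lambda$ a chain. Its length is at most $Ka\lambda$. Shifting the chain that contains $t$ gives $\sum_i\alpha_ig'(t_i)=0$, summed over its atoms $t_i$ with masses $\alpha_i$. By (A.13),
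$$|g'(t)|\le Ce\sum_i\alpha_i|t_i-t|=O\{1/(n\lambda)\}.$$

Suppose another atom lies within $r_0/2$ of $\theta_{0k}$, say to the right of $t$. Let $t'$ be the last atom of its chain, and put $x=t'-t$. The SCAD term does not decrease when $t'$ moves right, and it is differentiable there. So stationarity gives $g'(t')\ge0$. By the trapezoidal rule,
$$g(t)-g(t')\le\tfrac12x|g'(t)|+ex^3=O\{x/(n\lambda)+x^3/\sqrt n\}.$$

Stationarity in the weights says that $g(\theta_j)+C_K/(n\pi_j)$ is the same for all $j$. Some component at $t$ has weight bounded below, and (A.13) applies at $t'$. Hence $g(t)-g(t')\ge cx^2/\sqrt n$. Comparing the two bounds gives
$$c\le C\{1/(\sqrt n\lambda^2)+x\}.$$
So $x$ is bounded away from zero, and $t$ is the only atom within a fixed distance of $\theta_{0k}$. Now (A.3) bounds the errors in its mass and location. ♠

**Proof of Theorem 3.** The first part of the proof of Theorem 1 shows that, with probability tending to one, $\Delta\le\delta_0$ at all iterates from $m_0$ on. By (A.12) and Lemma 6, it remains to show that a limit point $\Psi^*$ is stationary.

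Fix $n$, so that the weights are bounded below. Let $v$ be a feasible direction at $\Psi^*$ that keeps its ties, and take a subsequence $\Psi^{(m)}\to\Psi^*$. For each small fixed $t>0$, the point $\Psi^{(m)}+tv$ is allowed in (2) for large $m$. Gaps that vanish in the limit are unchanged by $v$. Hence
$$Q(\Psi^{(m)}+tv;\Psi^{(m)})-Q(\Psi^{(m)};\Psi^{(m)})\to Q(\Psi^*+tv;\Psi^*)-Q(\Psi^*;\Psi^*).$$
By (4), the left side is at most the increment of $\tilde l_n$, which tends to zero. So the limit is nonpositive. Divide by $t$ and let $t\to0$. The functions $Q(\cdot\,;\Psi^*)$ and $\tilde l_n$ have the same derivative at $\Psi^*$ in the direction $v$, so $\Psi^*$ is stationary. ♠

**Proof of Theorem 4.** Sufficiency follows from (A.12) and Lemma 6. For necessity, pass to a subsequence on which one of the following holds:

(I) $\lambda=O(n^{-1/4})$;

(II) $R_n\ge3r$ for a fixed $r\in(0,r_0]$.

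We construct a local maximizer in $N(R_n)$ with $K_0+1$ atoms, on an event whose probability is bounded away from zero.

*A nearby mixture.* Let $h\ge1$ be a large constant. The constants $c,C$ below do not depend on $h$, although $O(\cdot)$ terms may. In case (I), obtain $H_n$ from $G_0$ by splitting $\theta_{01}$ equally between $\theta_{01}\pm\sqrt h\,n^{-1/4}$. In case (II), let $\theta^*=\theta_{01}-2r$ and
$$H_n=(1-h/\sqrt n)G_0+(h/\sqrt n)\delta_{\theta^*}.$$
With $g_0$ as in Lemma 2, in both cases $\Delta(H_n)\le Ch/\sqrt n$ and $\int g_0\,dH_n\ge ch/\sqrt n$.

Let $\bar\Psi$ maximize $l_n+C_K\sum_j\log\pi_j$ with the last $K-K_0$ components tied, so that there are $K_0+1$ free locations. In case (II), also require these locations to be within $r/2$ of $\theta^*,\theta_{01},\ldots,\theta_{0K_0}$ respectively. The distribution $H_n$ is feasible, with equal weights on the tied components.

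Suppose for now that the data come from $H_n$. By (A.12), an event $\mathcal A_n=\{\sqrt n\zeta_n\le C\}$, with $\zeta_n$ centered under $H_n$, has probability at least $1/2$. Put $z=\sqrt n\|f_{\bar G}-f_{H_n}\|_1$. By Lemma 2, $\sqrt n\Delta(\bar G)\le C(z+h)$.

Differentiating along the segment from $H_n$ to $\bar G$ bounds the centered part of $L_n(\bar G)-L_n(H_n)$ by $\zeta_n\{\Delta(\bar G)+\Delta(H_n)\}$. With Pinsker's inequality, on $\mathcal A_n$,
$$l_n(\bar G)-l_n(H_n)\le-z^2/2+C(z+h).$$

In case (I), the logarithmic penalty at $H_n$ is bounded. So $z^2/2-C_K\sum_j\log\bar\pi_j\le C(z+h)$, which gives $z\le C\sqrt h$ and $\min_j\bar\pi_j\ge e^{-Ch}$.

In case (II), $\bar\pi_1\le C\Delta(\bar G)$. So the logarithmic term at $\bar\Psi$ exceeds that at $H_n$ by at most $C+C_K\log\{(z+h)/h\}$, and again $z\le C\sqrt h$.

In both cases, for large $h$,
$$\Delta(\bar G)\le Ch/\sqrt n,\qquad\int g_0\,d\bar G\ge ch/\sqrt n.\tag{A.14}$$

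*Case (I).* The weights are bounded below, so all atoms are within $O(n^{-1/4})$ of the true ones. Hence $\bar\Psi\in N(R_n)$. Suppose that one of the $K_0$ free gaps is at most $a\lambda$. Fusing it gives a distribution $G'$ with at most $K_0$ atoms and $\Delta(G')=O(n^{-1/2})$. By (A.3), its atoms are within $O(n^{-1/2})$ of the true atoms. Therefore
$$\int g_0\,d\bar G\le\int g_0\,dG'+C\lambda^2\le O(1/n)+C/\sqrt n,$$
which contradicts (A.14) for large $h$. So all free gaps exceed $a\lambda$.

*Case (II).* Let $g_1$ be the function of Lemma 2(a) for the support of $H_n$. Then $\int g_1\,d\bar G\le Cz/\sqrt n\le C\sqrt{h/n}$. If $|\bar\theta_1-\theta^*|=r/2$, then $g_0\le Cg_1$ at every atom of $\bar G$. This contradicts (A.14) for large $h$. The other locations converge to the true atoms by (A.3). So the added constraints are inactive, all free gaps exceed $a\lambda$, and $\bar\Psi\in N(3r)\subset N(R_n)$.

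*Conclusion.* In both cases the SCAD term is locally constant while the ties are kept. So $\bar\Psi$ is a local maximizer of $F_n$ among points with these ties. Consider a nearby point whose last $K-K_0$ components have a small spread $\omega>0$. Moving them to their weighted mean changes $L_n$ by $O(\omega^2)$, for the given sample, and lowers the SCAD term by $\lambda\omega$. Hence $\bar\Psi$ is a local maximizer without the tie constraint, and it has $K_0+1$ atoms.

Finally, Lemma 2 and (A.1) give $\int(f_{H_n}-f_0)^2/f_0\,d\nu\le Ch^2/n$. By the Cauchy–Schwarz inequality, the probability of $\mathcal A_n$ under $G_0$ is at least $\frac14(1+Ch^2/n)^{-n}\ge\frac14e^{-Ch^2}$. ♠
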